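# The Critical Summability Exponent for the Steps of Projection Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper concerns exact products of metric projections onto $m$ closed convex sets in a Hilbert space, and the dynamic string-averaging methods built from them. We show that such a product converges in norm as soon as its steps are $p$-summable for some $p<2^{1/(m-1)}$. The order of the projections is arbitrary, and neither regularity nor a common point is assumed. We also show that this fails for some $p\le 1+A_1/m$, where $A_1$ is an absolute constant. Thus the critical exponent exceeds $1$ by a quantity of exact order $1/m$. As an application we find, to the same precision, how fast the strings may grow for a boundedly regular family of $m$ sets.

## 1 Preliminaries and the Main Results

Let $X$ be a real Hilbert space, let $m\ge2$, and let $P_i$ be the metric projection onto a nonempty closed convex set $C_i\subset X$, $i=1,\dots,m$. For a nonempty set $S$ of indices put
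$$\rho_S(y)=\max_{i\in S}d(y,C_i),$$
and write $\rho$ when $S=\{1,\dots,m\}$. The family is *boundedly regular* [4] if $F=\bigcap_iC_i\ne\emptyset$ and $\rho(y_k)\to0$ implies $d(y_k,F)\to0$ for every bounded sequence $\{y_k\}$.

A *string* is a vector $t=(t_1,\dots,t_q)$ of indices, and $P[t]=P_{t_q}\cdots P_{t_1}$. Given $x\in X$, let $y_0=x$ and $y_j=P_{t_j}y_{j-1}$. The numbers $\|y_j-y_{j-1}\|$ are the *steps* of the string. Set
$$V_p(x,t)=\Big(\sum_{j=1}^q\|y_j-y_{j-1}\|^p\Big)^{1/p}.$$

A dynamic string-averaging method starts at $x_0\in X$. At iteration $k$ it selects a finite set $\Omega_k$ of strings and positive weights $w_k(t)$ with sum $1$, and computes
$$x_k=\sum_{t\in\Omega_k}w_k(t)P[t](x_{k-1}).\tag{1.1}$$

Zaslavski [17, Chap. 2] studies (1.1), for a larger class of operators, under three assumptions: the strings have length at most $\bar q$, the weights are at least $\Delta$, and every index occurs in any $\bar N$ consecutive iterations. His Theorem 2.1 shows that if all steps in $\bar N$ consecutive iterations are small, then these iterates are close to each other and are approximate solutions. The constants grow with $\bar q$ and $\bar N$. For exact projections, our first result gives such a conclusion without any of the three assumptions.

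**Theorem 1.1.** *Let $p>1$. There is a constant $c$, depending only on $m$ and $p$, with the following properties.*

*(i) If $p<2^{1/(m-1)}$, then for every $x\in X$ and every string $t$,*
$$\|P[t](x)-x\|\le c\,V_p(x,t).\tag{1.2}$$

*(ii) If $p<2^{1/(2m-1)}$, the sequence $\{x_k\}$ satisfies (1.1), and $\lambda_k=\max_{t\in\Omega_k}V_p(x_{k-1},t)$, then for all $k<l$,*
$$\max\{\|x_l-x_k\|,\ \rho_S(x_l)\}\le c\Big(\sum_{j=k+1}^l\lambda_j^p\Big)^{1/p},$$
*where $S$ is the set of indices used in iterations $k+1,\dots,l$.*

In particular, if $\sum_k\lambda_k^p<\infty$ in (ii), then $\{x_k\}$ converges in norm to a point of every set which is used infinitely often.

For $p=1$, (1.2) is the triangle inequality. No larger exponent is possible for the general operators of [17]. Indeed, the average of the identity and a planar rotation by $2\varphi$ moves a unit vector by a distance of order $1$ in about $1/\varphi$ steps of size at most $\varphi$. The next result shows that $m$ projections can imitate this motion up to a factor $n^{O(1/m)}$, where $n$ is the number of steps.

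**Theorem 1.2.** *There are absolute constants $A$ and $m_0$ such that the following holds for every $m\ge m_0$ and every integer $n\ge n_0(m)$. There exist $m$ linear subspaces of a finite-dimensional Euclidean space, orthonormal vectors $e,e'$, and a string $t$ of length at most $n$ containing every index, such that $P[t](e)$ is a positive multiple of $e'$ and every step is at most $n^{-1+A/m}$.*

Let $p_m$ be the supremum of all $p\ge1$ with the following property: for any $m$ nonempty closed convex sets in any Hilbert space, every sequence $x_k=P_{i_k}x_{k-1}$ with $\sum_k\|x_k-x_{k-1}\|^p<\infty$ converges in norm.

**Theorem 1.3.** *There is an absolute constant $A_1$ such that for all $m\ge2$,*
$$1+\frac{\ln 2}{m}<2^{1/(m-1)}\le p_m\le1+\frac{A_1}{m}.$$
*For all large $m$, a divergent product with $(1+A_1/m)$-summable steps exists even for a boundedly regular family of $m$ closed linear subspaces, each of which is used infinitely often.*

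Theorem 1.1 is proved in Sect. 2, Theorem 1.2 in Sects. 3–5, and Theorem 1.3 in Sect. 6. Long strings are treated in Sect. 7. We do not determine $p_m$ exactly for $m\ge3$, and we do not consider computational errors.

The closest earlier result is Sakai's inequality [15]. It is (1.2) with $p=2$ for linear subspaces, with a constant which depends on the largest gap between occurrences of an index. For a fixed number of lines, Kirchheim, Kopecká and Müller [10] control the displacement by $V_2$ under arbitrary orders. If every subfamily of a family of subspaces is regular, then all products converge [3] and their steps are $p$-summable for every $p>0$ [8].

When $F\neq\emptyset$, the steps are always square-summable. Nevertheless, products may diverge in norm for two convex sets [9], so that $p_2=2$. They may also diverge for three or more subspaces [12–14], which answered a question from [2], and for a regular family of five subspaces [11]. Theorem 1.3 locates the boundary between these square-summable counterexamples and the trivial case $p=1$.

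Several ideas in the proofs come from elsewhere. Comparing an orbit with its point of smallest residual goes back to [15]. Turning a vector by many small projections is the Zeno effect [1], which is also used in [12–14], as is the gluing of finite-dimensional blocks. The tree in Lemma 3.1 resembles the addressing scheme of [6]. The tensor substitution in Sect. 4 resembles the composition of quantum query algorithms (see [5]), and labelling a set by the sum of its elements comes from [7].

## 2 Proof of Theorem 1.1

Let $0<\gamma\le1$, $s\ge0$ and $S\ne\emptyset$. A pair $(x,x')$ is a *move* with index set $S$, exponent $\gamma$ and size $s$ if
$$\|x'-x\|\le s,\qquad \rho_S(x')\le s,\tag{2.1}$$
$$\|x'-y\|^{1+\gamma}\le\|x-y\|^{1+\gamma}+s\,\rho_S(y)^\gamma\quad\text{for all }y\in X.\tag{2.2}$$

If $u=x-P_ix$, then $\langle u,P_iy-P_ix\rangle\le0$, and hence
$$\|P_ix-y\|^2-\|x-y\|^2=2\langle u,y-P_ix\rangle-\|u\|^2\le2\|u\|\,d(y,C_i).$$
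Thus $(x,P_ix)$ is a move with index set $\{i\}$, exponent $1$ and size $2\|u\|$.

Consecutive moves with the same exponent compose to a move. Its index set is the union of their index sets, and its size is the sum of their sizes.

Let $0\le r<R$, $0<\gamma'\le\gamma\le1$ and $\theta=\gamma'/\gamma$. The difference $R^{1+\gamma'}-r^{1+\gamma'}$ is at most $2R^{\gamma'}(R-r)$ and at most $R^{\gamma'-\gamma}(R^{1+\gamma}-r^{1+\gamma})$. A weighted geometric mean of these bounds gives
$$R^{1+\gamma'}-r^{1+\gamma'}\le2(R-r)^{1-\theta}(R^{1+\gamma}-r^{1+\gamma})^\theta.\tag{2.3}$$
In particular, the exponent of a move can be lowered at the cost of doubling its size.

**Lemma 2.1.** *Let $p>1$, $\gamma'>0$ and $p(1+\gamma')<1+\gamma$. Consecutive moves with a common index set $S$, exponent $\gamma$ and sizes $s_1,\dots,s_n$ compose to a move with index set $S$, exponent $\gamma'$ and size $c(\sum_j s_j^p)^{1/p}$, where $c=c(p,\gamma,\gamma')$.*

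*Proof.* Discarding moves of size zero and rescaling, we may assume that $s_j>0$ and $\sum s_j^p=1$. Put
$$a=p-1,\qquad b=\frac{\gamma-a}{1+\gamma},\qquad\theta=\frac{\gamma'}{\gamma}.$$
These numbers lie in $(0,1)$, and the hypothesis is equivalent to
$$a\theta<b(1-\theta).\tag{2.4}$$

For $i\ge0$, let $J_i$ be the set of $j$ such that
$$2^{-i-1}<\min\{s_1,\dots,s_j\}\le2^{-i}.$$
The nonempty sets $J_i$ are consecutive intervals. Since $s_j>2^{-i-1}$ on $J_i$,
$$L_i:=\sum_{j\in J_i}s_j\le2\cdot2^{ia}.$$

The first move of $J_i$ has size at most $2^{-i}$, so its endpoint $y$ satisfies $\rho_S(y)\le2^{-i}$. Apply (2.2), with this $y$, to the remaining moves of $J_i$. It follows that the distance $D_i$ between the initial and final points of $J_i$ satisfies
$$D_i\le2^{-i}+(L_i2^{-i\gamma})^{1/(1+\gamma)}\le3\cdot2^{-ib}.$$
Hence $\sum D_i\le c$. At the last point $\rho_S\le s_n\le1$, and (2.1) follows.

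Now let $y\in X$ be arbitrary. By (2.2) and (2.3), the increase of $\|\cdot-y\|^{1+\gamma'}$ over $J_i$ is at most
$$2D_i^{1-\theta}L_i^\theta\,\rho_S(y)^{\gamma'}\le6\cdot2^{i(a\theta-b(1-\theta))}\rho_S(y)^{\gamma'}.$$
By (2.4), these bounds are summable over $i$. This proves (2.2). □

**Lemma 2.2.** *Let $p>1$ and $0<\gamma<\gamma_0\le 1$. Consider consecutive moves with exponent $\gamma_0$ and sizes $s_j$, whose index sets have union $S$ with $|S|\le r$. If $p^r(1+\gamma)<1+\gamma_0$, then they compose to a move with index set $S$, exponent $\gamma$ and size $c(\sum s_j^p)^{1/p}$, where $c=c(r,p,\gamma_0,\gamma)$. If the moves are single projections, the condition $p^{r-1}(1+\gamma)<2$ suffices.*

*Proof.* We use induction on $r$. For $r=0$ there is nothing to prove. For single projections we start at $r=1$, where only the first step can be nonzero.

For the inductive step, choose $\gamma_1<\gamma_0$ which satisfies the hypothesis for $r-1$ and for which $p(1+\gamma)<1+\gamma_1$. Starting from the first move, cut the sequence into shortest blocks whose index sets have union $S$. A last, incomplete block may remain.

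Each complete block consists of a possibly empty sequence with fewer than $|S|$ indices, followed by one move. By the inductive hypothesis, the block is a move with index set $S$ and exponent $\gamma_1$, and its size is a constant times the $\ell^p$ norm of the sizes in it. Apply Lemma 2.1 to the complete blocks and the inductive hypothesis to the incomplete block. Composing the two resulting moves proves the lemma. □

Assertion (i) of Theorem 1.1 follows from Lemma 2.2 with a small $\gamma>0$.

For (ii), choose $\gamma_0,\gamma>0$ with
$$p^{m-1}(1+\gamma_0)<2,\qquad p^m(1+\gamma)<1+\gamma_0.$$
By Lemma 2.2, each pair $(x_{k-1},P[t](x_{k-1}))$, $t\in\Omega_k$, is a move with exponent $\gamma_0$ and size $c\lambda_k$. The function $\|\cdot-y\|^{1+\gamma_0}$ is convex, and $x_k$ is within $2c\lambda_k$ of the end of every string. Therefore $(x_{k-1},x_k)$ is a move with exponent $\gamma_0$ and size $3c\lambda_k$, whose index set consists of all indices used in iteration $k$. A second application of Lemma 2.2 completes the proof of Theorem 1.1. □

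## 3 Auxiliary Results

In Sects. 3–5 all spaces are finite-dimensional and Euclidean. The sign $\lesssim$ means inequality up to an absolute constant. A *reflection* is a self-adjoint orthogonal operator.

A *path* is a sequence $x_0,\dots,x_N$ with $x_N=-x_0$. Its $k$th *edge* has midpoint and half-step
$$y_k=\tfrac12(x_k+x_{k-1}),\qquad u_k=\tfrac12(x_k-x_{k-1}).$$
A *mirror path* is a path with colored edges such that
$$\langle u_k,y_l\rangle=0\quad\text{whenever edges $k$ and $l$ have the same color.}\tag{3.1}$$
All its vertices have the same norm. Property (3.1) holds for a color if one reflection maps $x_{k-1}$ to $x_k$ for all edges $k$ of that color. A mirror path has *type* $(f,n,g)$ if $\|x_0\|=1$, it has at most $f$ colors and at most $n$ edges, and $\|u_k\|\le g$ for all $k$.

**Lemma 3.1.** *Let $v_l,v_l'\in V$ satisfy $\|v_l\|=\|v_l'\|$, $l=1,\dots,N$, and let $D=\lceil\log_22N\rceil$. There are a finite set $\mathcal T$, an element $o\in\mathcal T$ and four reflections of $V\otimes\mathbb R^{\mathcal T}$ such that, for each $l$, a product of $2D+1$ of these reflections maps $v_l\otimes e_o$ to $v_l'\otimes e_o$.*

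*Proof.* Let $\mathcal T$ consist of the words of length at most $D$ in the letters $1,2,3$ with no two equal neighbors, and let $o$ be the empty word. For $a=1,2,3$, let $R_a$ exchange $v\otimes e_\tau$ and $v\otimes e_{\tau a}$ whenever $\tau,\tau a\in\mathcal T$, and fix the other summands.

Choose distinct words $\tau_1,\dots,\tau_N$ of length $D$. On $V\otimes e_{\tau_l}$, let $R_4$ act as a reflection taking $v_l$ to $v_l'$, and elsewhere let it be the identity. The required product moves from $o$ to $\tau_l$, applies $R_4$, and moves back. □

**Lemma 3.2.** *Let $x_0,\dots,x_N$ be a path in $H$, and let $W_1,\dots,W_f$ be subspaces of $H$. Assume that for each $k$ there is a nonempty set $S_k$ of at most $s$ indices such that*
$$u_k=\sum_{i\in S_k}z_{k,i},\qquad z_{k,i}\perp W_i,\quad y_k\in W_i,\quad\|z_{k,i}\|\le\theta\quad(i\in S_k).$$
*Then a larger space contains a mirror path with the colors $1,\dots,f$ and four further colors, with $\lesssim sN\log(2sN)$ edges, and with half-steps of norm at most $2s\theta$. Its last vertex is $x_N+s\theta e_0$, where $e_0\perp H$ is a unit vector. Half-steps of color $i$ are orthogonal to $W_i$, and those of the further colors are orthogonal to $H$.*

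*Proof.* Since $u_k\perp y_k$, all $x_k$ have the same norm. Pass from $x_{k-1}$ to $x_k$ by adding the vectors $2z_{k,i}$ one at a time. Each point obtained is $y_k+\xi$, where $\xi=\sum\pm z_{k,i}$ is orthogonal to $y_k$ and $\|\xi\|\le s\theta$. Add to this point the vector
$$(s^2\theta^2+\|u_k\|^2-\|\xi\|^2)^{1/2}e_0.$$
At the original vertices this vector is $s\theta e_0$. At the very first vertex use its negative instead.

The new points lie on one sphere in $V=H\oplus\mathbb Re_0$, and each is within $\sqrt2s\theta$ of the corresponding $y_k$. Two consecutive points therefore have the form $y+v$ and $y+v'$, where for some $i$
$$y\in W_i,\qquad v,v'\perp W_i,\qquad\|v\|=\|v'\|\le\sqrt2s\theta.$$

Apply Lemma 3.1 to all these pairs $(v,v')$. On $V\oplus(V\otimes\mathbb R^{\mathcal T})$, let the reflection of color $i$ exchange $v$ and $v\otimes e_o$ for all $v\in V\ominus W_i$, and fix the orthogonal complement of these vectors. To pass from $y+v$ to $y+v'$, apply this reflection, then the product from Lemma 3.1, and then this reflection again. The resulting path has the stated properties. □

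A *template* is a mirror path with last vertex $\omega$, together with a unit vector $e_1$, such that $\langle\omega,e_1\rangle=1$, $\|\omega\|\le5$, and all half-steps are orthogonal to $e_1$ except those of one color. This color is denoted by $0$.

**Lemma 3.3.** *A mirror path of type $(f,n,g)$ with $g\le1$ yields a template with at most $f+5$ colors, $\lesssim n\log2n$ edges, and half-steps of norm at most $8g$.*

*Proof.* Write the vectors of the ambient space $H$ as $x=x^ee+x'$, where $e=x_N$ and $x'\perp e$. With two new orthonormal vectors $e_1,e_2$, put $Jx=x^e(e_1+e_2)+\sqrt2x'$. Let $W_0=JH$. For each color $i$, let $W_i$ be spanned by $e_1$ and the vectors $Jy_l$ of color $i$. If edge $k$ has color $i$, then
$$Ju_k=u_k^e(e_1-e_2)+(2u_k^ee_2+\sqrt2u_k').$$
The first summand is orthogonal to $W_0$. By (3.1), the second is orthogonal to $W_i$.

Apply Lemma 3.2 to the path $Jx_k$, with $s=2$ and $\theta=2g$. The last vertex is $\omega=e_1+e_2+4ge_0$. Since $e_1\in W_i$ for $i\ne0$, the result is a template. □

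## 4 Refinement of Mirror Paths

We substitute a template into its own edges $d$ times. This makes the steps short, but a direct substitution would turn $f$ colors into $f^d$ colors. We therefore split the half-steps as in Lemma 3.2, using one small alphabet for all levels of the substitution.

Fix natural numbers $d,f$ and a number $B\ge1$. Let $Q$ be the least odd number with $Q\ge16d+3$ and $Q^2\ge6f$. Let $I_0=\{1,2\}\times\mathbb Z_Q$. For $j=1,\dots,d+1$, let $I_j$ be obtained from $I_{j-1}$ by adding three disjoint sets $T_j,T_j',T_j''$ of four new letters each. Then
$$\mu:=|I_{d+1}|\lesssim d+\sqrt f.$$

A *stage* of level $j$ and size $h$ is a path with $\|x_0\|\ge1$, whose edges have colors $c_k$, sets $O_k\subset I_j$ of forbidden letters, and decompositions
$$u_k=r_k+\sum_{i\in I_j\setminus O_k}z_{k,i}.$$
There are at most $6f$ colors, and the following properties hold.

**(P1)** $\|z_{k,i}\|\le\mu Bh$, and $z_{k,i}=0$ unless $c_k=0$. Moreover, $z_{k,i}$ is orthogonal to $x_{l-1}$ and $x_l$ whenever $i\notin O_l$.

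**(P2)** There are vectors $w_k$ with $\|w_k\|\le h$ such that $c_k=c_l$ implies $\langle r_k,y_l\rangle=0$ and $\langle r_k,u_l\rangle=\langle w_k,w_l\rangle$.

**(P3)** There are vectors $a_k,b_l$ with $\|a_k\|\le h$ and $\|b_l\|\le Bh$ such that $\langle r_k,x_l\rangle=\langle a_k,b_l\rangle$ for all edges $k$ and vertices $l$.

**(P4)** $|O_k|=8j$ and $|O_{k+1}\setminus O_k|\le4$ for $k=1,\dots,N$, where $O_{N+1}=O_1$.

The vectors $w_k,a_k,b_l$ lie in auxiliary spaces. We put $z_{k,i}=0$ for $i\notin I_j\setminus O_k$.

**Lemma 4.1.** *Suppose we are given a stage of level $j\le d$ and size $h$ with $N$ edges, and a template with $f'\le f$ colors, $K$ edges and half-steps of norm at most $g$, where $g\ge1/B$. Then there is a stage of level $j+1$ and size $c_1gh$, with at most $6f'$ colors and $\lesssim KN\log2N$ edges. Here $c_1$ is an absolute constant.*

*Proof.* Let $H$ be the space of the given stage.

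*Step 1: encoding the colors by sets.* Before and after each edge $k$, insert an edge of length zero. Give it the set $O_k$, a new color $*$, and zero vectors $r,z,w,a$. Properties (P1)–(P4) persist. We keep the notation $N$ for the number of edges.

Enlarge each $O_k$ by four letters to a set $O_k'$, as follows. For the color $0$ add $T_{j+1}$, and for the color $*$ add $T'_{j+1}$. Identify the other colors with distinct pairs $(c^1,c^2)\in\mathbb Z_Q^2$. For such a color and for $\varepsilon=1,2$, add two letters of $\{\varepsilon\}\times\mathbb Z_Q$ so that
$$\sum_{(\varepsilon,a)\in O_k'}a=c^\varepsilon.$$
The first letter determines the second. Both must lie outside $O_k$ and they must differ, which excludes at most $2|O_k|+1<Q$ choices. Hence the enlargement is possible.

Two consecutive edges either have the same set $O_k$ or both have the color $*$. Therefore, cyclically in $k$,
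$$|O_k'|=8j+4,\qquad|O_{k+1}'\setminus O_k'|\le4,\qquad O_k'=O_l'\ \Rightarrow\ c_k=c_l.\tag{4.1}$$
Only edges of color $0$ have nonzero vectors $z_{k,i}$, and these edges received new letters. So $z_{k,i}=0$ for $i\in O'_k$.

*Step 2: cancelling the products between different sets.* For $t>0$ the kernel $e^{-t|O\triangle O'|}$ on subsets of $I_{j+1}$ is positive semidefinite, being a tensor product of positive semidefinite $2\times2$ matrices. Integrating against $e^{-t}dt$, we obtain unit vectors $\psi(O)$ with
$$\langle\psi(O),\psi(O')\rangle=(1+|O\triangle O'|)^{-1}.$$
Put $\bar b_l=(b_l+b_{l-1})/2$ and $b_l'=(b_l-b_{l-1})/2$. In a new space $H_1\perp H$ define
$$M_l(s)=\frac1{\mu B}\sum_{i\in O_l'}e_i\otimes\psi(O_l'\setminus\{i\})\otimes(\bar b_l,sb_l'),\qquad s\in\mathbb R,$$
$$\zeta_{k,i}=2\mu B\,e_i\otimes\psi(O_k')\otimes(a_k,a_k),\qquad i\in I_{j+1}\setminus(O_k'\cup T_{j+1}''),$$
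where the $e_i$ are orthonormal vectors indexed by letters. Put $\zeta_k=\sum_i\zeta_{k,i}$ and $\nu_l=M_l(1)-M_l(0)$. Then
$$\|M_l(0)\|\le h,\quad\|\nu_l\|\le h,\quad\|\zeta_{k,i}\|\le3\mu Bh,\quad\langle\nu_k,M_l(s)\rangle=s\langle\nu_k,\nu_l\rangle.$$

If $i\notin O_l'$, then $\zeta_{k,i}\perp M_l(s)$. If $i\in O_l'\setminus O_k'$, then $|O_k'\triangle(O_l'\setminus\{i\})|=2|O_l'\setminus O_k'|-1$, and (P3) gives
$$\langle\zeta_{k,i},M_l(s)\rangle=\frac{\langle r_k,y_l+su_l\rangle}{|O_l'\setminus O_k'|}.$$
Thus $\langle\zeta_k,M_l(s)\rangle$ equals $\langle r_k,y_l+su_l\rangle$ if $O_k'\ne O_l'$, and vanishes otherwise. Let $\tilde w_k=w_k\otimes e_{O_k'}$, with orthonormal vectors $e_O$ indexed by sets. By (4.1) and (P2), for all $k$, $l$ and $s$,
$$\langle r_k-\zeta_k,\ y_l+su_l+M_l(s)\rangle=s\langle\tilde w_k,\tilde w_l\rangle.\tag{4.2}$$

*Step 3: joining consecutive edges.* Put $\hat w_l=(\tilde w_l,\nu_l)$. For $\xi$ in the space of the template write $\xi=s(\xi)e_1+\xi'$ with $\xi'\perp e_1$, and set
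$$E_l(\xi)=M_l(s(\xi))+\hat w_l\otimes\xi'+\delta_le_0.$$
The three terms lie in mutually orthogonal spaces, whose sum we call $V$. Choose $\delta_l$ so that $\|E_l(\omega)\|=\|E_l(-\omega)\|=10h$. Put $E_0=-E_N$ and $E_{N+1}=-E_1$.

Apply Lemma 3.1 to the pairs $(E_{l-1}(\omega),E_{l+1}(-\omega))$. We construct a path in $H\oplus V\oplus(V\otimes\mathbb R^{\mathcal T})$. For $l=1,\dots,N$ it has a *main edge* from
$$(x_{l-1},E_l(-\omega),E_{l-1}(\omega)\otimes e_o)\quad\text{to}\quad(x_l,E_l(\omega),E_{l-1}(\omega)\otimes e_o).$$
This edge is followed by *linking edges*. First, the four reflections of Lemma 3.1 change the last component to $E_{l+1}(-\omega)\otimes e_o$. Then a fifth reflection exchanges $V$ and $V\otimes e_o$. This leads to the start of the next main edge or, for $l=N$, to the negative of the first vertex.

Give main edge $l$ the set $O_l'\cup T_{j+1}''$. Give the linking edges after it the set $O_l'\cup O_{l+1}'$, completed by one choice of letters of $T_{j+1}''$ to cardinality $8j+8$. By (4.1), these sets satisfy (P4) at level $j+1$.

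*Step 4: substituting the template.* Let $\xi$ run through the vertices of the template. Replace main edge $l$ by the points
$$X_l(\xi)=(y_l+s(\xi)u_l,\ E_l(\xi),\ E_{l-1}(\omega)\otimes e_o).$$
Write also $\xi=\sigma(\xi)\omega+\xi^\perp$ with $\xi^\perp\perp\omega$, so that $|\sigma(\xi)|\le1$. Replace a linking edge with midpoint $Y$ and half-step $U$ by the points
$$Y+\sigma(\xi)U+\|\omega\|^{-1}U\otimes\xi^\perp,\tag{4.3}$$
where the last term lies in one more orthogonal summand. In both cases the endpoints are unchanged.

Each new edge inherits the set of the edge which it subdivides. Its color is a pair, consisting of the kind of that edge (main, or one of the five reflections) and the color of the template edge. The pair (main, $0$) is the new color $0$. The bounds on the numbers of colors and edges follow, and the first vertex has norm at least $\|x_0\|$.

Let $v$ be a half-step of the template. Inside main edge $k$, the corresponding new half-step is $s(v)(u_k+\nu_k)+\hat w_k\otimes v'$. We decompose it into
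$$z_i=s(v)(z_{k,i}+\zeta_{k,i}),\qquad r=s(v)(r_k-\zeta_k)+\big[s(v)\nu_k+\hat w_k\otimes v'\big],\tag{4.4}$$
where $i\in I_{j+1}\setminus(O_k'\cup T_{j+1}'')$. By Step 1, no nonzero $z_{k,i}$ is omitted. Inside a linking edge we take $z_i=0$ and let $r$ be the whole half-step.

*Step 5: verification of (P1)–(P3).* We have $\|z_i\|\le4\mu Bgh$, and $s(v)=0$ unless $v$ has color $0$. Suppose that a letter $i$ is not forbidden on a new edge which lies in main edge $l$ or in the linking edges after it. The $H$-components of its endpoints lie in the span of $x_{l-1},x_l$, and $i\notin O_l$. Their $H_1$-components are linear combinations of vectors $M_{l'}(s)$ with $i\notin O'_{l'}$. So both endpoints are orthogonal to every $z_{k,i}$ and every $\zeta_{k,i}$. This proves (P1).

For $r$ as in (4.4), relation (4.2) gives
$$\langle r,X_l(\xi)\rangle=\langle\hat w_k,\hat w_l\rangle\big(s(v)s(\xi)+\langle v',\xi'\rangle\big)=\langle\hat w_k,\hat w_l\rangle\langle v,\xi\rangle.$$
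Next, let $r$ arise from a linking edge with half-step $\tilde U$, and let (4.3) arise from a linking edge of the same kind. Then $\tilde U\perp Y$, so the inner product of $r$ and (4.3) is $\|\omega\|^{-2}\langle\tilde U,U\rangle\langle v,\xi\rangle$. These two identities and (3.1) for the template prove (P2), with the vectors $\hat w_k\otimes v$ and $\|\omega\|^{-1}U\otimes v$. Their norms are $\lesssim gh$.

Finally, let $Z$ be any new vertex, and let $\pi Z$ be its component orthogonal to $H$. Then $\|\pi Z\|\lesssim h$. The component of $Z$ in $H\oplus H_1$ is a convex combination of vectors $\pm(y_l+su_l+M_l(s))$ with $|s|\le5$. By (4.2), there is a vector $b(Z)$ with $\|b(Z)\|\le5h$ such that
$$\langle r_k-\zeta_k,Z\rangle=\langle\tilde w_k,b(Z)\rangle\quad\text{for all }k.$$
Assign to $Z$ the vector $(b(Z),\pi Z)$. Assign to an edge with decomposition (4.4) the vector $(s(v)\tilde w_k,\ s(v)\nu_k+\hat w_k\otimes v')$, and to any other new edge the vector $(0,r)$. These vectors reproduce all products $\langle r,Z\rangle$. The norms are $\lesssim gh$ for edges and $\lesssim h\le Bgh$ for vertices. Hence (P3) holds for a suitable $c_1$. Lemma 4.1 is proved. □

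**Proposition 4.2.** *There are absolute constants $c_2$ and $d_*$ with the following property. If $d\ge d_*$ is an integer, $n\ge2^{d^2}$, and a mirror path of type $(f,n,g)$ exists, then so does a mirror path of type*
$$\big(c_2(d+\sqrt f),\ n^{d+2},\ n^4g^d\big).$$

*Proof.* We may assume that $f\le n$ is an integer and that $g\le1$. Since the endpoints are antipodal, $g\ge1/n$. Use the construction above with $f+5$ in place of $f$ and with $B=n$. Then $\mu\lesssim d+\sqrt f\lesssim\sqrt n$.

A single edge from $-e$ to $e$, where $\|e\|=1$, is a stage of level $0$ and size $1$, with $r_1=e$. Apply Lemma 4.1 $d$ times with the template from Lemma 3.3. Then apply it once more with the two-color template
$$-e_1-e_2,\qquad e_1-e_2,\qquad e_1+e_2.$$
The resulting stage has at most $12$ colors. If $d_*$ is large, its size is $h=c_1^{d+1}(8g)^d\le ng^d$.

As long as there are at most $n^{d+1}$ edges, each of the first $d$ applications multiplies their number by a factor $\lesssim dn\log^2n$. This factor is at most $n^{1+1/d}$ for large $d_*$, because $d\le\sqrt{\log_2n}$. Hence the last stage has $\lesssim n^{d+1}d\log n$ edges.

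For each letter $i$ take the subspace spanned by the $y_l$ with $i\notin O_l$. For each color take the subspace spanned by the midpoints of that color. By (P1) and (P2),
$$\|u_k\|^2=\langle r_k,u_k\rangle=\|w_k\|^2\le h^2,$$
and therefore $\|r_k\|\le2\mu^2nh$. The same two properties show that Lemma 3.2 applies with $s=\mu+1$ and $\theta=2\mu^2nh$.

We obtain a mirror path with at most $\mu+16$ colors, $\lesssim\mu n^{d+1}d^2\log^2n$ edges, and half-steps of norm $\lesssim\mu^3n^2g^d$. Its vertices have norm at least $1$. After normalization it has the required type, provided $d_*$ is large. □

## 5 Proof of Theorem 1.2

**Lemma 5.1.** *For every sufficiently large integer $d$ and all real $n\ge n_1(d)$, there is a mirror path of type $(2c_2d,\ n,\ n^{-1+67/d})$.*

*Proof.* For $j\ge0$ put $d_j=\lceil1.1^jd\rceil$ and $f_j=d^{2\cdot1.5^j}$, and let $f_{-1}=2c_2d$. If $d$ is large, then $d_j\le\sqrt{f_j}$ and
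$$c_2(d_j+\sqrt{f_j})\le f_{j-1}\quad\text{for all }j\ge0.$$

Put $n_{-1}=n$ and $n_j=n_{j-1}^{1/(d_j+2)}$, and let $J\ge0$ be the least index with $n_J\le f_J$. Then $J\to\infty$ as $n\to\infty$. Since $1.5>1.1^3$, for large $n$ we have
$$\log_2n_J>\frac{\log_2f_{J-1}}{d_J+2}\ge d_J^2.$$
Consequently $n_j\ge2^{d_j^2}$ for $0\le j\le J$.

Divide a unit semicircle into $\lfloor n_J\rfloor$ equal arcs, and give each chord its own color. The half-steps have norm at most $2/n_J$, so this mirror path has type $(f_J,n_J,n_J^{-1+1/d})$.

For $\alpha\ge0$, Proposition 4.2 with parameter $d_j$ turns type $(f_j,n_j,n_j^{-1+\alpha})$ into type $(f_{j-1},n_{j-1},n_{j-1}^{-1+\alpha+6/d_j})$. Apply it for $j=J,\dots,0$. Since $\sum_j6/d_j\le66/d$, the lemma follows. □

It remains to replace reflections by projections. The loss of norm will be taken from one additional coordinate.

Fix a large $d>150$ and let $\nu$ be large. By Lemma 5.1 there is a mirror path $x_0,\dots,x_N$ in a space $H$, of type $(2c_2d,\nu,g)$, where $g=\nu^{-1+67/d}$. Let $W_i$ be the span of its midpoints of color $i$. Put
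$$D=\lceil\log_22N\rceil,\qquad\kappa=\Big(\cos\frac\pi{2d}\Big)^{d(2D+1)},\qquad\varphi=\frac{12g}\kappa.$$
For large $\nu$ we have $\kappa\ge e^{-2(2D+1)/d}\ge\nu^{-7/d}$, and hence
$$\varphi\le12\nu^{-1+74/d},\qquad N\varphi^2\le144\nu^{-1+148/d}\le\tfrac12.\tag{5.1}$$
Set $\tau_k=\cos^{2k}\varphi$ and $\sigma_k=\tau_{k-1}\cos\varphi\sin\varphi$. For $k\le N$ we have $\tau_k\ge1-N\varphi^2$ and $\varphi/4\le\sigma_k\le\varphi$.

Let $V=H\oplus\mathbb Re_0$. Since $\|3u_k/\kappa\|\le\varphi/4$, there is a vector $v_k'\in3u_k/\kappa+\mathbb Re_0$ of norm $\sigma_k$. Apply Lemma 3.1 to the pairs $(\sigma_ke_0,v_k')$, and put $G=V\otimes\mathbb R^{\mathcal T}$. In $H\oplus\mathbb R\oplus G\oplus G$ we pass from $(x_{k-1},\tau_{k-1},0,0)$ to $(x_k,\tau_k,0,0)$ as follows.

1. Project onto $H\oplus\mathbb R(\cos\varphi,\ \sin\varphi\,e_0\otimes e_o,\ 0)$. The result is $(x_{k-1},\tau_k,\sigma_ke_0\otimes e_o,0)$.

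2. For each of the four reflections $R$ and for $a=0,\dots,d$, consider the subspace
$$H\oplus\mathbb R\oplus\Big\{\Big(\cos\frac{a\pi}{2d}\,v,\ \sin\frac{a\pi}{2d}\,Rv\Big):v\in G\Big\}.$$
Projecting for $a=1,\dots,d$ changes the last two components from $(v,0)$ to $\cos^d(\pi/2d)(0,Rv)$. Projecting for $a=d-1,\dots,0$ changes $(0,v)$ to $\cos^d(\pi/2d)(Rv,0)$. Carry out the $2D+1$ reflections of Lemma 3.1 in this way. The result is $(x_{k-1},\tau_k,0,\kappa v_k'\otimes e_o)$.

3. If edge $k$ has color $i$, project onto
$$\{(y+v,\ \tau,\ 0,\ v\otimes e_o):\ y\in W_i,\ v\in H\ominus W_i,\ \tau\in\mathbb R\}.$$
We have $x_{k-1}=y_k-u_k$ with $u_k\perp W_i$, so the projection has $y=y_k$ and $v=(-u_k+3u_k)/2=u_k$. A further projection onto $H\oplus\mathbb R$ gives $(x_k,\tau_k,0,0)$.

Every step above is at most $2\varphi$. After the last edge, project onto the line through $(x_N,1,0,0)$. This step is at most $1-\tau_N\le N\varphi^2$.

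The vectors $e=(x_0,1,0,0)/\sqrt2$ and $e'=(x_N,1,0,0)/\sqrt2$ are orthonormal, and our string maps $e$ to $\frac12(1+\tau_N)e'$. It uses at most $c_3d$ subspaces, where $c_3$ is an absolute constant.

Given large $m$ and $n$, take $d=\lfloor m/c_3\rfloor$ and $\nu=n^{d/(d+1)}$. Assign the whole space to every unused index, and append these indices to the string. For large $n$ its length is at most
$$N\big(d(2D+1)+3\big)+1+m\le n.$$
By (5.1), every step is at most $\nu^{-1+149/d}=n^{-1+150/(d+1)}$. Theorem 1.2 is proved, with $A=150c_3$. □

## 6 Proof of Theorem 1.3

**Lemma 6.1.** *Let $m$ be sufficiently large and put $a=3A/m<1/4$. There is $n_*\ge2$ such that for every sequence of integers $n_k\ge n_*$ there exist a boundedly regular family of $m$ closed linear subspaces with $F=\{0\}$, a unit vector $x_0$, and strings $t^k$ with the following properties. The string $t^k$ contains every index and has length at most $2n_k+3$. The points $x_k=P[t^k](x_{k-1})$ are mutually orthogonal, the steps of $t^k$ are at most $n_k^{-1+a}$, and*
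$$\rho(x_k)=\|x_k\|\ge\prod_{j\le k}\big(1-n_j^{-1+2a}\big).\tag{6.1}$$

*Proof.* Let $m'=\lfloor(m-2)/2\rfloor\ge m/3$, and let $e_1,e_2,\dots$ be orthonormal. For $l=2k-1$ and $l=2k$, realize the example of Theorem 1.2, with parameters $m'$ and $n_k$, in a space $H_l$ with $e=e_l$ and $e'=e_{l+1}$. We arrange that $H_l\perp H_{l'}$ when $|l-l'|\ge2$.

For each $i\le m'$, form the closed sum of the $i$th subspaces over odd $l$, and also over even $l$. On each block of the corresponding parity, the projections onto these sums act as the original projections. Add the closed spans $E_{\rm odd}$ and $E_{\rm even}$ of the $e_l$ with odd and even $l$. If $m$ is odd, add the whole space. Since
$$\|x\|\le d(x,E_{\rm odd})+d(x,E_{\rm even}),$$
the family is boundedly regular and $F=\{0\}$.

Let $x_0=e_1$. The string $t^k$ consists of the string for $H_{2k-1}$, then $E_{\rm even}$, the string for $H_{2k}$, then $E_{\rm odd}$, and the whole space if it was added. Then $x_k$ is a multiple of $e_{2k+1}$, so $\rho(x_k)=\|x_k\|$. An orthogonal projection decreases the squared norm by the square of its step. Hence each of the two blocks multiplies the squared norm by at least $1-n_k^{-1+2a}$. This gives (6.1). □

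By Theorem 1.1(i), a product with $p$-summable steps is a Cauchy sequence when $p<2^{1/(m-1)}$. This proves the lower bound for $p_m$.

For large $m$, apply Lemma 6.1 with $n_k=2^kn_*$. The points $x_k$ are orthogonal, and by (6.1) their norms are bounded away from zero. So the product diverges. For $p\ge1+2a$ we have $p(1-a)>1$, and the sum of the $p$th powers of all steps is at most
$$\sum_k(2n_k+3)\,n_k^{-p(1-a)}<\infty.$$
Thus $p_m\le1+6A/m$.

For the finitely many remaining $m$ we use Hundal's theorem [9]: there are two intersecting closed convex sets whose alternating projections do not converge in norm. The steps are square-summable, so $p_m\le2$ for all $m\ge2$. Choosing $A_1\ge6A$ large enough completes the proof. □

## 7 Asymptotic Behavior of Iterates with Long Strings

**Theorem 7.1.** *Let $z\in F$ and $\|x_0-z\|\le M$. Assume that all weights in (1.1) are at least $\Delta>0$, and that every index occurs in any $\bar N$ consecutive iterations. Let $q_k$ be the largest length of a string in iterations $k+1,\dots,k+\bar N$. Then*
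$$\sum_{k\ge0}q_k^{-(1-1/m)}\rho(x_k)^2\le c(m)\,\bar N^2M^2\Delta^{-1}.\tag{7.1}$$
*Consequently:*

*(i) If $q_k\le\bar q$ for all $k$, then for every $\epsilon>0$ at most $c(m)\bar N^2M^2\Delta^{-1}\epsilon^{-2}\,\bar q^{\,1-1/m}$ iterates satisfy $\rho(x_k)\ge\epsilon$.*

*(ii) If the family is boundedly regular and $q_k=O(k^{1+1/(m-1)})$, then $\{x_k\}$ converges in norm to a point of $F$.*

*For all sufficiently large $m$, assertion (i) fails with the exponent $1-7A/m$, and assertion (ii) fails with the exponent $1+12A/m$. They fail even for linear subspaces with $\bar N=\Delta=1$.*

*Proof.* Put $E_k=\max_{t\in\Omega_k}V_2(x_{k-1},t)^2$. Every projection decreases the squared distance to $z$ by at least the square of its step. By convexity,
$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2-\Delta E_k,$$
and so $\sum_kE_k\le M^2/\Delta$.

The number $p=2m/(2m-1)$ satisfies $p^{m-1}<2$, by Bernoulli's inequality. For a string of length at most $q$, Hölder's inequality gives $V_p^2\le q^{1-1/m}V_2^2$. Apply Theorem 1.1(i) to the initial segments of the strings of iteration $j$, where $k<j\le k+\bar N$. All points of these strings, and hence also $x_j$, are within $c(q_k^{1-1/m}E_j)^{1/2}$ of $x_{j-1}$. Every $C_i$ contains a point of one of these strings. Therefore
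$$\rho(x_k)^2\le c^2\bar Nq_k^{1-1/m}\sum_{j=k+1}^{k+\bar N}E_j.$$
Summing over $k$ proves (7.1), and (i) follows.

Under the assumptions of (ii), $\sum_kq_k^{-(1-1/m)}=\infty$. By (7.1), $\liminf\rho(x_k)=0$, and bounded regularity gives $\liminf d(x_k,F)=0$. The distance from $x_k$ to each point of $F$ is nonincreasing, so $\|x_l-x_k\|\le2d(x_k,F)$ for $l\ge k$. This proves (ii).

For the last assertion use Lemma 6.1 with $a=3A/m$. If $n_k=n$ for all $k$, then we can take $\bar q=2n+3$, and (6.1) gives $\rho(x_k)\ge1/2$ for all $k\le\frac12n^{1-6A/m}$. Letting $n\to\infty$ shows that (i) fails with the exponent $1-7A/m$.

If $n_k=n_*\lceil k^{1+4a}\rceil$, then $\sum_kn_k^{-1+2a}<\infty$, because $(1+4a)(1-2a)>1$. By (6.1), $\rho(x_k)$ stays bounded away from zero. Thus (ii) fails with the exponent $1+12A/m$. Theorem 7.1 is proved. □

Note that the bound in [17, Theorem 2.15], which holds for more general operators, is quadratic in $\bar q$. For projections, the Cauchy–Schwarz inequality gives a bound linear in $\bar q$ and the convergence condition $\sum_k1/q_k=\infty$, as for the quasi-cyclic orders of [16]. Theorem 7.1 shows that, for $m$ sets, both exponents can be improved by an amount of order $1/m$, and by no more.

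## References

1. Y. Aharonov, M. Vardi, Meaning of an individual "Feynman path", Phys. Rev. D 21 (1980).
2. I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.
3. H. H. Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, Trans. Amer. Math. Soc. 347 (1995).
4. H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.
5. A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.
6. V. Giovannetti, S. Lloyd, L. Maccone, Quantum random access memory, Phys. Rev. Lett. 100 (2008), 160501.
7. R. L. Graham, N. J. A. Sloane, Lower bounds for constant weight codes, IEEE Trans. Inform. Theory 26 (1980), 37–43.
8. C. S. Güntürk, N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.
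9. H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.
10. B. Kirchheim, E. Kopecká, S. Müller, Do projections stay close together?, J. Math. Anal. Appl. 350 (2009).
11. E. Kopecká, When products of projections diverge, arXiv:1901.01921.
12. E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014), 175–186.
13. E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.
14. A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354.
15. M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995), 109–120.
16. P. Tseng, D. P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, Math. Program. 38 (1987).
17. A. J. Zaslavski, *Approximate Solutions of Common Fixed-Point Problems*, Springer Optimization and Its Applications 112, Springer, 2016.
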